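# CONVERGENCE RATES OF NORMAL MIXTURES IN MEAN AND VARIANCE, DENSITY BY DENSITY

Claude

*Autonomous unpublished manuscript*

Running Title: Rates for Normal Mixtures

A univariate normal mixture in mean and variance has an unbounded likelihood, so it is fitted with a penalty or a prior that discourages small variances. We determine the resulting rate of convergence when the number of components is unrestricted. The true density $f_0$ is arbitrary, subject only to the integrability of $|x|^\delta f_0$ and $f_0^{1+\delta}$ for some $\delta>0$. From the wavelet coefficients of the complex power $f_0^{1/2+i}$ we form an explicit sum $R_n$. For each $0<\gamma<1$, the squared Hellinger error is $O(n^{-\gamma})$ up to logarithmic factors if and only if $R_n$ is. This holds for the penalized MLE with an inverse gamma type penalty, whose weight decreases at most polynomially, and a charge of $(\log n)^2$ per component. It also holds for Dirichlet process mixtures under a class of base measures that includes the conjugate one. With the conjugate base measure, the squared error is $n^{-1/3+o(1)}$ at the exponential density, $n^{-5/7+o(1)}$ at the analytic density proportional to $x^4e^{-x^2/2}$, and at most $n^{-1+o(1)}$ at the Cauchy density.

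*AMS subject classifications.* Primary 62G07; secondary 62G20, 41A25.

*Keywords and phrases.* Dirichlet process, Hellinger distance, maxiset, mixture of normal distributions, penalized maximum likelihood, wavelets.

## 1. Introduction

Normal mixtures serve both to describe subpopulations and to estimate densities of unknown shape. Let $\phi$ be the standard normal density and $\phi_\sigma(x)=\sigma^{-1}\phi(x/\sigma)$. A mixing distribution $G$ of order $p$ gives the density

$$f_G(x)=\sum_{m=1}^p\pi_m\phi_{\sigma_m}(x-\theta_m).$$

Let $X_1,\dots,X_n$ be a random sample from a density $f_0$. The log-likelihood $l_n(G)=\sum_r\log f_G(X_r)$ is unbounded as soon as $p\ge2$, and a standard remedy is to penalize small variances. We study the penalized maximum likelihood estimator (PMLE) that maximizes

$$pl_n(G)=l_n(G)-a_n\sum_{m=1}^p\Big(\frac{S}{\sigma_m^2}+\log\frac{\sigma_m^2}{S}\Big)-p(\log n)^2 \tag{1}$$

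over all finite $G$, with no constraint on the order or the parameters. Here $S$ is a positive constant, or a fixed positive multiple of the variance of the observations between the sample quartiles. The last term selects the order.

For a true mixture of known order, Chen, Tan and Zhang (2005) prove that such variance penalties give consistent and efficient estimators. Chen, Tan and Zhang (2008) extend consistency to a fixed overstated order. The 2005 paper compares two penalties: P0, with $a_n=1/n$, and P1, with constant $a_n$, taken from Ciuperca, Ridolfi and Idier (2003). Its first-order theory does not distinguish them. It raises the question of which penalties are eligible, and identifies unknown order as the more practical problem.

The Bayesian counterpart of (1) gives $G$ a Dirichlet process prior with a conjugate normal–inverse gamma base measure (Escobar and West, 1995). For either method, one would like to know how well a given density is estimated and what the protection against small variances costs.

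Earlier work gives upper bounds on smoothness classes. Kruijer, Rousseau and van der Vaart (2010) and Shen, Tokdar and Ghosal (2013) obtain nearly minimax rates for mixtures with a common variance. Maugis-Rabusseau and Michel (2013) do so for a constrained penalized MLE, when $f_0$ is positive, has Gaussian tails and has a locally Hölder logarithm. For Dirichlet mixtures in mean and variance, Canale and De Blasi (2017) obtain a slower upper bound under smoothness and light-tail conditions, and pose the heavy-tailed case as an open problem. Naulet and Rousseau (2017) give related upper bounds in regression.

In this paper we give a condition that is both necessary and sufficient. With $i=\sqrt{-1}$, put

$$F=f_0^{1/2+i}=\sqrt{f_0}\,\exp(i\log f_0),$$

and $F=0$ where $f_0=0$. Let $\beta_{jk}$, $j,k\in\mathbb Z$, be the coefficients of $F$ in the Meyer wavelet basis specified in Section 3, and define

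$$R_n=\sum_{j,k}\min\Big\{|\beta_{jk}|^2,\ \frac{c_{jk}}n\Big\}. \tag{2}$$

The weights are $c_{jk}=1+a_n4^j$ for the PMLE and $c_{jk}=1+4^j+k^2$ for the conjugate Dirichlet mixture.

Suppose that $|x|^\delta f_0$ and $f_0^{1+\delta}$ are integrable for some $\delta>0$, and that $a_n$ is nonincreasing and bounded below by a power of $1/n$. Theorem 4 shows that the squared Hellinger error is at most $R_n$ times a power of $\log n$. Conversely, if the error is $O(n^{-\gamma})$ up to logarithms, with $0<\gamma<1$, then so is $R_n$. In the terminology of Kerkyacharian and Picard (2000), this identifies the maxisets of both methods among such densities, up to logarithms. Jumps, poles, zeros and heavy tails are all covered by the one formula.

The imaginary part of the exponent cannot be dropped. For $f_0=x^4\phi(x)/3$, both $f_0$ and $\sqrt{f_0}$ are entire and rapidly decreasing. Yet the rate under P1 is only $n^{-5/7}$, because wide normal densities with positive weights cannot reproduce a zero.

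Hangelbroek and Ron (2010) convert wavelet approximations into *signed* sums of normal densities. Our main task is to obtain *positive* weights at nearly the same scales. The function $F$ takes its values on a logarithmic spiral, and we show that an analytic function close to this spiral is locally either small or nearly constant. This supplies the positivity.

Section 2 contains the technical lemmas. Section 3 shows that $R_n$ measures the best compromise between the accuracy and the cost of a mixture. The statistical results are in Section 4. Section 5 gives examples and discusses the choice of penalty.

## 2. Technical Lemmas

We write $C$ and $\kappa$ for positive constants that may change from line to line. Let $D(x,r)$ be the open complex disc with center $x$ and radius $r$, and let $u^*(z)=\overline{u(\bar z)}$. Define the spiral

$$\mathcal S=\{s^{1+2i}:s>0\}\cup\{0\}.$$

It contains all values of $F$. For $s,t\ge0$,

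$$|s-t|\le|s^{1+2i}-t^{1+2i}|\le\sqrt5\,|s-t|. \tag{3}$$

We use the following consequences of the two-constants theorem (Ransford, 1995, Section 4.3) and of the minimum modulus theorem (Levin, 1980, Chapter I, Theorem 11). The constants $\kappa_0$ and $C_0$ are absolute.

**(A)** If $W$ is analytic with $|W|\le1$ on $D(0,19)$, and $|W|\le\epsilon\le1$ on $[-1,1]$, then $|W(z)|\le\epsilon^{\kappa_0}$ for $|z|\le2$.

**(B)** If $u$ is analytic with $|u|\le1$ on $D(0,20)$, and $\max_{|z|\le1}|u|\ge e^{-b}$, then $|u|\ge e^{-C_0b}$ on some circle $|z|=s$ with $1\le s\le2$.

**Lemma 1.** *There is an absolute constant $A$ with the following property. Let $L\ge3$, $x\in\mathbb R$ and $r,\eta>0$. Suppose that $g$ is analytic with $|g|\le e^L\eta$ on $D(x,r)$, and that*

$$r^{-1}\int_{x-r}^{x+r}\operatorname{dist}(g(t),\mathcal S)^2\,dt\le\eta^2.$$

*Then at least one of the following holds:*

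1. *$|g|\le L^A\eta$ throughout $D(x,rL^{-A})$;*
2. *$g(x)\ne0$, and $|g/g(x)-1|\le1/10$ throughout $D(x,rL^{-A})$.*

**Proof.** The spiral is invariant under division by any of its nonzero points. We may therefore take $x=0$ and $r=\eta=1$.

*Step 1. A scale of slow growth.* Put $\epsilon=\kappa_0/(80C_0)$, and let $m_0$ be the least integer with $(1+\epsilon)^{m_0}\ge L$. Then $20^{m_0}\le L^{A_1}$ for an absolute $A_1\ge1$. Let

$$H_m=\log\sup_{D(0,20^{-m})}|g|,$$

and let $A_2\ge A_1$ be an absolute constant chosen below. If $H_{m_0}\le A_2\log L$, the first conclusion holds for any $A\ge A_2$.

Otherwise $H_{m_0}>1$, while $H_0\le L$. Hence $H_{m-1}\le(1+\epsilon)H_m$ for some $1\le m\le m_0$. Put $H=H_{m-1}$, so that $A_2\log L\le H\le L$, and let $u(z)=g(20^{-m}z)e^{-(1+2i)H}$. Then $|u|\le1$ on $D(0,20)$, $\max_{|z|\le1}|u|\ge e^{-\epsilon H}$, and

$$\int_{-1}^1\operatorname{dist}(u(t),\mathcal S)^2dt\le20^me^{-2H}\le e^{-H}.$$

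*Step 2. An approximate differential equation.* The function $\Phi(z)=z|z|^{3-2i}-|z|^4$ is twice continuously differentiable on the plane and vanishes on $\mathcal S$. So $y(t)=\Phi(u(t))$ satisfies $\|y\|_2\le Ce^{-H/2}$ and $|y''|\le C$ on $[-1,1]$. Use the interpolation inequality

$$|y|+|y'|\le C(\ell^{-3/2}\|y\|_2+\ell\|y''\|_\infty),\qquad 0<\ell\le1,$$

with $\ell=e^{-H/5}$. It gives $|y|+|y'|\le Ce^{-H/5}$.

Let $W=\operatorname{Im}\{(1-2i)u'\bar u\}$ on $[-1,1]$. Where $u\ne0$, we have $y=|u|^4(e^{i\omega}-1)$ with $\omega=\arg u-2\log|u|$, and $\omega'=W/|u|^2$. Thus

$$y'=4y\,|u|'/|u|+ie^{i\omega}|u|^2W,$$

and $|u|^3|W|\le Ce^{-H/5}$. Since also $|W|\le C|u|$, we get $|W|\le Ce^{-H/20}$ on all of $[-1,1]$.

*Step 3. There are no zeros.* The formula

$$2iW=(1-2i)u'u^*-(1+2i)u\,(u^*)'$$

extends $W$ analytically, with $|W|\le C$ on $D(0,19)$. By (A), $|W|\le Ce^{-\kappa_0H/20}$ for $|z|\le2$. By (B), both $|u|$ and $|u^*|$ are at least $e^{-\kappa_0H/80}$ on some circle $|z|=s$ with $1\le s\le2$.

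The functions $u$ and $u^*$ have the same number $N$ of zeros inside this circle. By the argument principle,

$$\frac1{2\pi i}\oint\frac{W}{uu^*}\,dz=\frac{(1-2i)N-(1+2i)N}{2i}=-2N.$$

Hence $N\le Ce^{-\kappa_0H/40}$, which forces $N=0$ when $A_2$ is large enough.

It follows that $-\log|u|$ is harmonic on the unit disc, with values in $[0,CL]$. The gradient estimate gives $|u'/u|\le CL$ for $|z|\le1/2$. Therefore $|u/u(0)-1|\le1/10$ for $|z|\le\kappa/L$, and the second conclusion holds for large $A$. □

The next lemma turns a nearly constant analytic function into a mixture. Its second part is the moment matching device of Ghosal and van der Vaart (2001).

**Lemma 2.** *Let $L\ge6$ be an integer.*

1. *Let $q$ be analytic on $D(0,L^2)$ and real on the real axis, with $q(0)=1$ and $|q-1|\le1$. There is a function $v\ge0$, supported on $[-L,L]$ and depending continuously on $q$, such that*
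$$\|q\phi1_{[-L,L]}-v*\phi_{1/\sqrt2}\|_1\le Ce^{-L}.$$
2. *Let $\nu$ be a finite measure on a closed interval of length $s$. There is a measure $\nu'$ of the same mass, with at most $L+1$ atoms in that interval, such that $\|(\nu-\nu')*\phi_s\|_1\le Ce^{-L}\nu(\mathbb R)$.*

**Proof.** **1.** Let $P$ be the Taylor polynomial of $q$ of degree $L$. Its $m$th coefficient is real and at most $L^{-2m}$ in absolute value. Let $Z,Z'$ be independent standard normal variables, and define the real polynomial $Q(y)=E\,P(2y+iZ)$.

For $m\le L$ we have $E|2y+iZ|^m\le(2|y|+L)^m$. Hence $|Q-1|\le\sum_{m\ge1}(3/L)^m\le1$ on $[-L,L]$. Moreover, both $|P(y)|$ and $|Q(y)|$ are at most $e^{1+|y|}$ on $\mathbb R$. With $s=1/\sqrt2$,

$$\{(Q\phi_s)*\phi_s\}(t)=\phi(t)\,E\,Q\Big(\frac{t+Z'}2\Big)=\phi(t)\,E\,P(t+Z'+iZ)=\phi(t)P(t),$$

by the rotational symmetry of $Z'+iZ$. Take $v=Q\phi_s1_{[-L,L]}$. The tails of $Q\phi_s$ and $P\phi$ contribute at most $Ce^{-L}$, and $|q-P|\le L^{-L}$ on $[-L,L]$.

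**2.** By Carathéodory's theorem, we can choose $\nu'$ to match the moments of $\nu$ of orders $0,\dots,L$. Expand $\phi_s(x-\theta)$ in $\theta$ and use $\|\phi^{(m)}\|_1\le\sqrt{m!}$. The error is at most $2\nu(\mathbb R)/\sqrt{(L+1)!}$. □

Let $\Gamma_n(B)$ be the set of mixing distributions with $p\le n^B$, $|\theta_m|\le n^B$ and $n^{-B}\le\sigma_m\le n^B$ for all $m$.

**Lemma 3.** *If $\epsilon>0$, $1+\epsilon\le\sigma'/\sigma\le1+2\epsilon$ and $|\theta'-\theta|\le\epsilon\sigma$, then*

$$\phi_\sigma(x-\theta)\le e^{3\epsilon}\phi_{\sigma'}(x-\theta')\quad\text{for all }x. \tag{4}$$

*For fixed $B$, large $n$ and $p\le n^B$, there is a family $\mathcal U_p$ of at most $n^{Cp}$ nonnegative functions, each with integral at most $1+n^{-2}$, such that every $G\in\Gamma_n(B)$ of order $p$ satisfies $f_G\le u$ for some $u\in\mathcal U_p$.*

**Proof.** The largest ratio of the two densities in (4) is

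$$\frac{\sigma'}{\sigma}\exp\Big\{\frac{(\theta-\theta')^2}{2(\sigma'^2-\sigma^2)}\Big\}\le e^{3\epsilon}.$$

For the second claim, take $\epsilon=n^{-3}$ and a grid of mesh $n^{-B-3}$. Move each $(\theta_m,\sigma_m)$ to a grid point satisfying the conditions for (4), round the weights upward, and multiply by $e^{3\epsilon}$. □

## 3. Approximation by Normal Mixtures

**3.1 Conditions on the density and the cost.** We assign a cost $c_n(\theta,\sigma)$ to each component and write

$$K_n(G)=\sum_{m=1}^pc_n(\theta_m,\sigma_m),\qquad h^2(G)=\int\big(\sqrt{f_G}-\sqrt{f_0}\big)^2.$$

We require the following for some $\delta>0$, some $M<\infty$ and all large $n$.

**C1.** $\int|x|^\delta f_0+\int f_0^{1+\delta}\le M$.

**C2.** $1\le c_{n+1}\le c_n$ and $c_n(0,1)\le M$. Moreover, $c_n(\theta',\sigma')\le(2T)^Mc_n(\theta,\sigma)$ whenever $T\ge1$, $\sigma\le T\sigma'$ and $|\theta-\theta'|\le T\sigma'$.

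The main example of C2 is

$$c_n(\theta,\sigma)=1+(a_n+b\theta^2)/\sigma^2, \tag{5}$$

where $b\in\{0,1\}$ and $a_n\ge0$ is nonincreasing. For this cost the last inequality of C2 holds with the factor $3T^2$.

Fix a real function $\psi$ such that $\psi_{jk}(x)=2^{j/2}\psi(2^jx-k)$, $j,k\in\mathbb Z$, is an orthonormal basis of $L^2(\mathbb R)$, and

$$\operatorname{supp}\hat\psi\subset\{2\pi/3\le|\xi|\le8\pi/3\},\qquad|\psi(x)|\le Ce^{-\kappa\sqrt{|x|}}.$$

Such Meyer wavelets are constructed by Dziubański and Hernández (1998). All moments of $\psi$ vanish, and $\psi$ is entire and bounded on the strip $|\operatorname{Im}z|\le1$.

Define $R_n$ by (2), with

$$\beta_{jk}=\int F\psi_{jk},\qquad c_{jk}=c_n(k2^{-j},2^{-j}).$$

The cost (5) gives $c_{jk}=1+a_n4^j+bk^2$. Since $\sum|\beta_{jk}|^2=1$, we always have $1/n\le R_n\le1$. Finally, put $I_n=[-n^{3/\delta},n^{3/\delta}]$. By C1, $P(X_1\notin I_n)\le Mn^{-3}$.

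**Theorem 1.** *Assume C1 and C2.*

1. *There are constants $B$ and $C$ such that, for all large $n$, some $G_n^*\in\Gamma_n(B)$ satisfies $f_{G_n^*}\ge n^{-B}$ on $I_n$ and*
$$h^2(G_n^*)+K_n(G_n^*)/n\le(\log n)^CR_n.$$
2. *For every $B$ there is a constant $C$ such that, for all large $n$ and all $G\in\Gamma_n(B)$,*
$$R_n\le10\,h^2(G)+(\log n)^CK_n(G)/n.$$

Thus $R_n$ evaluates, up to logarithms, the Hellinger version of the index of resolvability of Barron and Cover (1991).

In the proof, $L=\lceil(\log n)^3\rceil$. A quantity is called *negligible* if it is $O(n^{-d})$ for every $d$, uniformly in the indices and mixtures concerned. An example is $n^Ce^{-\kappa\sqrt L}$. A negligible quantity stays negligible when summed over $n^C$ terms or integrated over a set of length $n^C$.

**3.2 Proof of the first part.**

*Step 1. Thresholding.* Let $\Lambda=\{(j,k):|\beta_{jk}|^2>c_{jk}/n\}$ and $g=\sum_\Lambda\beta_{jk}\psi_{jk}$. Then $|\Lambda|\le n$ and

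$$R_n=\|F-g\|_2^2+n^{-1}\sum_\Lambda c_{jk}. \tag{6}$$

Hölder's inequality and C1 give $|\beta_{jk}|\le C2^{-j\delta/(2+2\delta)}$. We also have

$$|\beta_{jk}|\le(Mn^{-3})^{1/2}+\|\psi_{jk}1_{I_n}\|_2.$$

The last norm is at most $C(2^jn^{3/\delta})^{1/2}$, and it is negligible when $|k|>2^jn^{3/\delta}+L$. Hence there is an integer $J=O(\log n)$ such that $|j|\le J$ and $|k|\le4^J$ on $\Lambda$. In particular $|g|\le n^C$.

*Step 2. A partition of unity with variable scale.* For $-J\le j\le J+1$, let $U_j$ be the set of points within distance $2L2^{-j}$ of some $k2^{-l}$ with $(l,k)\in\Lambda$ and $l\ge j$. Then $U_{J+1}$ is empty, and $U_j$ contains the $L2^{-j}$-neighborhood of $U_{j+1}$. With $A$ from Lemma 1, put

$$\tau_j=2^{-j}L^{-A-2},\qquad\chi_j=1_{U_j}*\phi_{2\tau_j}.$$

Since $2\tau_{j+1}=\tau_j$,

$$\chi_j-\chi_{j+1}=w_j*\phi_{\tau_j},\qquad w_j=1_{U_j}*\phi_{\sqrt3\tau_j}-1_{U_{j+1}}.$$

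Let $V_j=\{x\notin U_{j+1}:\operatorname{dist}(x,U_j)\le2^{-j}\}$. On $V_j$ we have $0\le w_j\le1$. By the normal tail bound, the integral of $|w_j|$ outside $V_j$ is negligible. By the decay of $\psi$, so is $\int|g|^2(1-\chi_{-J})$. Summing over $j$ gives

$$|g(t)|^2=\sum_{j=-J}^J\int_{V_j}w_j(x)\,|g(t)|^2\phi_{\tau_j}(t-x)\,dx \tag{7}$$

up to an error that is negligible in $L^1(dt)$.

*Step 3. Positivity.* Fix $j$ and $x\in V_j$, and let $g_j$ be the part of $g$ with levels $l\le j$. If $|t-x|\le2^{-j}$ and $(l,k)\in\Lambda$ has $l>j$, then $|2^lt-k|\ge L$. So $g(t)-g_j(t)$ is negligible for such $t$. Define

$$\eta_j(x)^2=e^{-L}+2^j\int_{|t-x|\le2^{-j}}|g_j(t)-F(t)|^2dt.$$

By Fubini's theorem,

$$\sum_j\int_{V_j}\eta_j(x)^2dx\le4(2J+1)\|F-g\|_2^2+\text{a negligible term}. \tag{8}$$

On $D(x,2^{-j})$ we have $|g_j|\le n^C\le e^L\eta_j(x)$. Since $F$ takes values in $\mathcal S$, Lemma 1 applies to $g_j$. Its conclusions concern the disc $D(x,L^2\tau_j)$. Let $V_j'$ be the set of $x\in V_j$ at which the second conclusion holds.

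For $x\in V_j\setminus V_j'$, the first conclusion gives

$$\int|g(t)|^2\phi_{\tau_j}(t-x)\,dt\le2L^{2A}\eta_j(x)^2+\text{a negligible term}.$$

We delete these $x$ from (7). The resulting error is controlled by (8).

For $x\in V_j'$, the function $q(z)=(g_jg_j^*)(x+\tau_jz)/|g_j(x)|^2$ satisfies the conditions of Lemma 2. Put $s_j=\tau_j/\sqrt2$. Up to a negligible $L^1$ error, $|g|^2\phi_{\tau_j}(\cdot-x)$ equals $v_{jx}*\phi_{s_j}$, where $v_{jx}\ge0$ is supported within $L\tau_j$ of $x$. Let $\nu_j$ be the measure with density $\int_{V_j'}w_j(x)v_{jx}\,dx$. Then

$$\Big\||g|^2-\sum_j\nu_j*\phi_{s_j}\Big\|_1\le L^C\|F-g\|_2^2+\text{a negligible term}. \tag{9}$$

Since $\|g\|_2\le1$ and the deleted terms are nonnegative, the total mass of the $\nu_j$ is at most 2.

*Step 4. Discretization and cost.* The measure $\nu_j$ is supported within $(2L+2)2^{-j}$ of the points $k2^{-l}$ with $(l,k)\in\Lambda$ and $l\ge j$. Split it into pieces supported on intervals of length $s_j$, with at most $L^{A+4}$ pieces assigned to each such $(l,k)$. Apply the second part of Lemma 2 to every piece. This replaces the sum in (9), with negligible error, by a finite nonnegative combination $u$ of normal densities.

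An atom $(\theta,s_j)$ assigned to $(l,k)$ satisfies

$$2^{-l}\le L^{A+4}s_j,\qquad|\theta-k2^{-l}|\le L^{A+4}s_j.$$

By C2, its cost is at most $L^Cc_{lk}$. The total cost is therefore at most $L^C\sum_\Lambda c_{lk}$. Moreover,

$$\|\sqrt{f_0}-\sqrt u\|_2\le\|F-g\|_2+\||g|^2-u\|_1^{1/2}.$$

Add to $u$ the term $n^{-1}\phi_\sigma$ with $\sigma=n^{3/\delta}$. Its cost is bounded by C2, and it adds at most $n^{-1/2}$ to the last distance. Normalizing the sum to a density at most doubles that distance. The resulting mixture $G_n^*$ lies in $\Gamma_n(B)$ and has density at least $n^{-B}$ on $I_n$, for a suitable $B$. The required bound follows from (6), (9) and $R_n\ge1/n$. □

**3.3 Proof of the second part.** Let $G\in\Gamma_n(B)$, and let $\beta_{jk}^G$ be the coefficients of $F_G=f_G^{1/2+i}$. We show that nearly all of their energy lies on a set of indices of total cost at most $L^CK_n(G)$.

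*Step 1. Extreme indices.* Let $J=\lceil B'\log_2n\rceil$, where $B'$ will be large. By the convexity of Fisher information,

$$\|F_G'\|_2^2=\tfrac54\int(f_G')^2/f_G\le\tfrac54n^{2B}.$$

Also $\|F_G\|_1\le Cn^{2B}$. By the support of $\hat\psi$ and Bessel's inequality, the levels $|j|>J$ carry energy at most $4^{-J}\|F_G'\|_2^2+C2^{-J}\|F_G\|_1^2$.

For $|j|\le J$ and $|k|>8^J$, split the integral defining $\beta^G_{jk}$ at $|t|=|k|2^{-J-1}$. Chebyshev's inequality for $f_G$ and the decay of $\psi$ give $|\beta_{jk}^G|^2\le Cn^{2B}4^J/k^2$. For large $B'$, all the indices considered so far carry total energy at most $1/n$. At most $n^C$ indices remain.

*Step 2. Indices charged to a component.* For a remaining index, write $\ell=2^{-j}$ and $x=k\ell$. Call the $m$th component *near* if $|x-\theta_m|\le2L(\sigma_m+\ell)$. Let $\Lambda_G$ consist of the remaining indices that have a near component with $\sigma_m\le L^4\ell$.

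For such a component, $|x-\theta_m|\le4L^5\ell$. Each component thus accounts for at most $(2J+1)(8L^5+1)$ indices. By C2, each of these has $c_{jk}\le L^Cc_n(\theta_m,\sigma_m)$. Hence

$$\sum_{\Lambda_G}c_{jk}\le L^CK_n(G). \tag{10}$$

*Step 3. The other coefficients are negligible.* Take a remaining index outside $\Lambda_G$, and let $f_1$ be the part of $f_G$ made of near components. For $|t-x|\le L\ell$, every other component has $|t-\theta_m|\ge2L\sigma_m$. By (3), $F_G-f_1^{1/2+i}$ is negligible on this interval. If $f_1=0$, it follows at once that $\beta_{jk}^G$ is negligible.

Otherwise, note that every near component has $\sigma_m>L^4\ell$. For complex $z$ with $|z-x|\le L^2\ell$, this gives

$$\frac{|(z-\theta_m)^2-(x-\theta_m)^2|}{2\sigma_m^2}\le\frac5L.$$

Since the weights are nonnegative, $|f_1(z)/f_1(x)-1|\le1/2$. Thus $\Psi(s)=f_1(x+\ell s)^{1/2+i}$ is analytic and bounded by $n^C$ for $|s|\le L^2$.

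Let $P$ be the Taylor polynomial of $\Psi$ of degree $\lfloor\sqrt L\rfloor$. Then $\Psi-P$ is negligible on $[-L,L]$, and for all real $s$,

$$|P(s)|\le n^C(1+|s|/L^2)^{\sqrt L}\le n^C\exp\big(\sqrt{|s|/L}\big).$$

The moments of $\psi$ vanish, so

$$\beta_{jk}^G=\ell^{1/2}\int\{F_G(x+\ell s)-P(s)\}\psi(s)\,ds.$$

The part with $|s|\le L$ is negligible by the approximations just made. The part with $|s|>L$ is negligible by the decay of $\psi$.

We conclude that the coefficients of $F_G$ outside $\Lambda_G$ have energy at most $2/n$. Therefore

$$R_n\le n^{-1}\sum_{\Lambda_G}c_{jk}+2\|F-F_G\|_2^2+4/n.$$

The result follows from (3), (10) and $K_n(G)\ge1$. □

## 4. Convergence Rates of the PMLE and the Posterior

We first show that both methods attain the compromise described by Theorem 1. Given constants $B$ and $C_1$, let $\mathcal A_n$ be the set of mixing distributions $G$, finite or not, for which some $\tilde G\in\Gamma_n(B)$ satisfies

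$$|h^2(G)-h^2(\tilde G)|\le1/n,\qquad h^2(\tilde G)+K_n(\tilde G)/n\le(\log n)^{C_1}R_n. \tag{11}$$

Write

$$\lambda_n(G)=\prod_{r=1}^n\frac{f_G(X_r)}{f_0(X_r)},\qquad\rho(u)=\int\sqrt{f_0u}.$$

If $f_G\le u$ with $u\in\mathcal U_p$, the Cauchy–Schwarz inequality gives

$$\rho(u)\le1-h^2(G)/2+1/n. \tag{12}$$

**Lemma 4.** *Assume C1 and C2. With probability $1-O(n^{-2})$, all observations lie in $I_n$ and $\log\lambda_n(G_n^*)\ge-(\log n)^CnR_n$.*

**Proof.** Let $I_n'=I_n\cap\{0<f_0\le n^{3/\delta}\}$. By C1, all observations lie in $I_n'$ with probability at least $1-Mn^{-2}$.

Put $y=(f_{G_n^*}/f_0)^{1/2}$. On $I_n'$ we have $y\ge n^{-d}$ for a constant $d\ge1$. With $s=1/(d\log n)$, we have on this set

$$y^{-s}\le1-s(y-1)+8(y-1)^2.$$

For $y\ge1/2$ this is Taylor's theorem. For $y<1/2$, the left side is at most $e$ and the right side is at least 3.

The right side is positive for every $y$, and its expectation under $f_0$ is at most $1+9h^2(G_n^*)$. By Markov's inequality,

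$$P\{\text{all }X_r\in I_n',\ \log\lambda_n(G_n^*)\le-t\}\le\exp\{9nh^2(G_n^*)-st/2\}.$$

Take $t=2\{9nh^2(G_n^*)+2\log n\}/s$ and use Theorem 1. □

**4.1 The PMLE.**

**Theorem 2.** *Assume C1, and let $a_n$ be nonincreasing with $a_n\ge n^{-M}$ for large $n$. Use the cost $c_n=1+a_n\sigma^{-2}$. There are constants $B$ and $C_1$ such that, with probability $1-O(n^{-2})$, the maximum of (1) is attained and every maximizer belongs to $\mathcal A_n$.*

**Proof.** By C1, there are $T,\epsilon>0$ such that $\{|x|>T\}$ and every interval of length $\epsilon$ have probability at most $1/20$. By the Dvoretzky–Kiefer–Wolfowitz inequality, their empirical frequencies are all at most $1/10$, except on an event of exponentially small probability. These bounds imply $1/C\le S\le C$. We work on this event and on that of Lemma 4.

Deleting a component of weight zero increases $pl_n$. If all weights are positive, an EM step strictly increases $pl_n$ unless $G$ is a fixed point. With membership probabilities $w_{rm}$, this step makes each $\theta_m$ a weighted mean of the data and sets

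$$\sigma_m^2=\frac{2a_nS+\sum_rw_{rm}(X_r-\theta_m)^2}{2a_n+\sum_rw_{rm}}.$$

The maximization can therefore be confined, without losing any maximizer, to

$$\theta_m\in I_n,\qquad\frac{2a_nS}{n+2a_n}\le\sigma_m^2\le\max(S,4n^{6/\delta}).$$

On this set $l_n\le Cn\log n$, and the variance penalty is nonnegative. Since $pl_n(G_n^*)\ge-n(\log n)^C$, orders $p>n^2$ are excluded. By compactness a maximizer exists, and every maximizer $\hat G_n$ lies in $\Gamma_n(B)$ for a fixed $B$.

For $u\in\mathcal U_p$, the product $\prod_r\{u(X_r)/f_0(X_r)\}^{1/2}$ has mean $\rho(u)^n$. Apply Markov's inequality, take a union over $u$ and $p$, and use (12). With probability $1-O(n^{-2})$,

$$\log\lambda_n(G)\le-nh^2(G)+C_2\,p\log n\quad\text{for all }G\in\Gamma_n(B). \tag{13}$$

Let $\operatorname{pen}=l_n-pl_n$. Since $y-\log y\ge y/2$ for $y>0$, we have for large $n$

$$\operatorname{pen}(G)-C_2\,p\log n\ge\kappa K_n(G).$$

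Also $\operatorname{pen}(G_n^*)\le C(\log n)^2K_n(G_n^*)$. Now $pl_n(\hat G_n)\ge pl_n(G_n^*)$, together with (13) and Lemma 4, gives

$$nh^2(\hat G_n)+\kappa K_n(\hat G_n)\le\operatorname{pen}(G_n^*)-\log\lambda_n(G_n^*)\le(\log n)^CnR_n.$$

This proves (11) with $\tilde G=\hat G_n$. □

**4.2 Dirichlet process mixtures.** Let $\Pi$ be a Dirichlet process prior for $G$, with fixed total mass $\alpha_0$ and base density $q(\theta,\sigma)$. By Sethuraman (1994), its atoms $(\theta_m,\sigma_m)$ are independent draws from $q$. Its weights arise, independently of the atoms, by stick breaking with $\mathrm{Beta}(1,\alpha_0)$ proportions. We require:

**C3.** There is a cost $c$, free of $n$ and satisfying C2, such that

$$c\ge\sigma^{-1/M},\qquad\int e^{c/M}q\le M,\qquad q\ge(2+|\theta|+\sigma+\sigma^{-1})^{-M}e^{-Mc}.$$

Every normal–inverse gamma base measure satisfies C3 with $c=1+(1+\theta^2)/\sigma^2$. Indeed, its density is proportional to a power of $\sigma$ times $\exp\{-Q(\theta)/\sigma^2\}$, where the quadratic $Q$ is comparable to $1+\theta^2$. A Student $t$ law for $\theta$, independent of an inverse gamma $\sigma^2$, satisfies C3 with $c=1+\sigma^{-2}$.

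**Theorem 3.** *Assume C1 and C3. There are constants $B$ and $C_1$ such that, with probability $1-O(n^{-2})$, the posterior probability of $\mathcal A_n$ is at least $1-n^{-2}$.*

**Proof.** We use a stick-breaking sieve as in Shen, Tokdar and Ghosal (2013), and the square root argument of Walker (2004).

*Step 1. The denominator.* Let $G_n^*$ have parameters $(\pi_m^*,\theta_m^*,\sigma_m^*)$, $m\le p$. Consider the event $\mathcal N$ that, for every $m\le p$,

$$0\le\pi_m-\Big(1-\frac1n\Big)\pi_m^*\le\frac1{2np},\qquad1+\frac1n\le\frac{\sigma_m}{\sigma_m^*}\le1+\frac2n,\qquad|\theta_m-\theta_m^*|\le\frac{\sigma_m^*}n.$$

By (4), $\lambda_n(G)\ge e^{-5}\lambda_n(G_n^*)$ on $\mathcal N$.

Within these ranges, the unbroken part of the stick is always at least $1/(2n)$. Each weight therefore has conditional density at least $\alpha_0(2n)^{-\alpha_0}$ on its interval, given the earlier weights. By C2 and C3, the rectangle prescribed for the $m$th atom has probability at least $n^{-C}\exp\{-Cc(\theta_m^*,\sigma_m^*)\}$. Thus $\Pi(\mathcal N)\ge\exp\{-CK_n(G_n^*)\log n\}$.

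By Theorem 1 and Lemma 4, with probability $1-O(n^{-2})$,

$$\int\lambda_n\,d\Pi\ge e^{-T},\qquad T=(\log n)^{C_3}nR_n, \tag{14}$$

for a constant $C_3\ge2$. Note that $T\ge(\log n)^2$.

*Step 2. Costly mixtures.* Let $N=\lceil C_4T\rceil$, and let $\mathcal F$ be the event

$$\sum_{m>N}\pi_m\le n^{-3},\qquad\sum_{m\le N}c(\theta_m,\sigma_m)\le M(1+\log M)N.$$

By Markov's inequality and C3, for large $C_4$,

$$\Pi(\mathcal F^c)\le n^3\Big(\frac{\alpha_0}{1+\alpha_0}\Big)^N+e^{-N}\le e^{-2T}.$$

Since $E\lambda_n(G)\le1$, we have $\int_{\mathcal F^c}\lambda_nd\Pi\le n^2e^{-2T}$ with probability at least $1-n^{-2}$.

On $\mathcal F$, the first $N$ atoms have $\sigma_m\ge n^{-2M}$. Put $t_n=n^{3+3/\delta}$. Form $\tilde G$ by moving to $(0,t_n)$ every atom with $m>N$ or with $\max(|\theta_m|,\sigma_m)>t_n$. Then $\tilde G\in\Gamma_n(B)$ for a fixed $B$, its order is at most $N+1$, and $K_n(\tilde G)\le CT$.

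A normal law with $\max(|\theta|,\sigma)\ge t_n$ gives $I_n$ probability at most $n^{-3}$. Hence $\int_{I_n}|f_G-f_{\tilde G}|\le3n^{-3}$. For any density $g$ and any $u\ge0$,

$$\rho(g)\le\rho(u)+\Big\{\int_{I_n}(g-u)_+\Big\}^{1/2}+(Mn^{-3})^{1/2}. \tag{15}$$

Applying this in both directions gives $|h^2(G)-h^2(\tilde G)|\le1/n$ for large $n$.

*Step 3. Inaccurate mixtures.* Let $\mathcal B=\{G\in\mathcal F:nh^2(\tilde G)>T(\log n)^2\}$. Partition $\mathcal B$ into at most $e^{CT\log n}$ classes, according to a function $u\ge f_{\tilde G}$ from Lemma 3.

Any mixture $g$ of the densities in one class satisfies $\int_{I_n}(g-u)_+\le3n^{-3}$, by convexity. By (12) and (15),

$$\rho(g)\le1-\frac{T(\log n)^2}{2n}+\frac2n.$$

Let $Y_r$ be the integral of $\lambda_r$ over the class with respect to $\Pi$. Then $Y_{r+1}/Y_r=g(X_{r+1})/f_0(X_{r+1})$, where $g$ is such a mixture and depends only on $X_1,\dots,X_r$. Successive conditioning gives

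$$E\sqrt{Y_n}\le\exp\{2-T(\log n)^2/2\}.$$

Summing over the classes, $E(\int_{\mathcal B}\lambda_nd\Pi)^{1/2}\le e^{-T}$ for large $n$. So $\int_{\mathcal B}\lambda_nd\Pi\le n^4e^{-2T}$ with probability at least $1-n^{-2}$.

By (14), the posterior probability of $\mathcal F^c\cup\mathcal B$ is then at most $2n^4e^{-T}\le n^{-2}$. Every $G\in\mathcal F\setminus\mathcal B$ satisfies (11) for a suitable $C_1$. □

**4.3 Necessary and sufficient conditions for a rate.** We can now prove the main result. The estimator has small cost by (11), and by Theorem 1 a mixture of small cost cannot be too accurate. Related ideas appear in the posterior lower bounds of Castillo (2008) and in the maxiset arguments of Autin et al. (2010).

**Theorem 4.** *Assume C1. Let $\hat G_n$ be the PMLE under the conditions of Theorem 2, or a draw from the posterior under C3. Define $R_n$ with the corresponding cost, put $h_n^2=h^2(\hat G_n)$, and let $0<\gamma<1$.*

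1. *Almost surely, $h_n^2\le(\log n)^CR_n$ for all large $n$.*
2. *If $\liminf_nP\{h_n^2\le n^{-\gamma}(\log n)^d\}>0$ for some $d$, then $R_n=O\{n^{-\gamma}(\log n)^{d'}\}$ for some $d'$.*
3. *Whenever the right side below exceeds $-1$, almost surely*
$$\limsup_n\frac{\log h_n^2}{\log n}=\limsup_n\frac{\log R_n}{\log n}.$$
4. *If $R_n=n^{-\gamma+o(1)}$, then $h_n^2=n^{-\gamma+o(1)}$ almost surely. If $n^\gamma R_n$ eventually lies between two powers of $\log n$, then almost surely the same is true of $n^\gamma h_n^2$.*

**Proof.** By Theorems 2 and 3, $P(\hat G_n\notin\mathcal A_n)=O(n^{-2})$. By the Borel–Cantelli lemma, almost surely $\hat G_n\in\mathcal A_n$ for all large $n$. This proves the first claim.

Let $G\in\mathcal A_n$ and $N\ge n$. The mixture $\tilde G$ in (11) belongs to $\Gamma_N(B)$, and $K_N(\tilde G)\le K_n(\tilde G)$. Apply the second part of Theorem 1 at sample size $N$. For a constant $C_5$,

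$$R_N\le10\,h^2(G)+\frac{10}n+(\log N)^{C_5}\frac nN R_n. \tag{16}$$

For the second claim we may assume $d\ge0$. The hypothesis implies that, for every large $n$, some $G\in\mathcal A_n$ has $h^2(G)\le n^{-\gamma}(\log n)^d$. Given a large $N$, take $n=\lceil N/(\log N)^D\rceil$ with $D=(C_5+1)/(1-\gamma)$. With $u_N=N^\gamma R_N$, inequality (16) yields

$$u_N\le20(\log N)^{d+\gamma D}+u_n/2.$$

Since $n<N$, induction gives $u_N\le40(\log N)^{d+\gamma D}+C$.

In the third claim, the inequality "$\le$" follows from the first claim. Write $-\gamma_0$ for the right side, and suppose that the inequality is strict with positive probability. Then for some $\gamma'\in(\gamma_0,1)$ and some $n_0$, with positive probability $h_n^2\le n^{-\gamma'}$ for all $n\ge n_0$. The second claim now contradicts the definition of $\gamma_0$.

For the fourth claim only the lower bounds remain. Take $G=\hat G_n$ and $N=\lceil n^{1+\epsilon}\rceil$ in (16), where $\epsilon>0$ and $\gamma(1+\epsilon)<1$. The last two terms are then $o(R_N)$, so $h_n^2\ge R_N/20$ for large $n$. Let $\epsilon$ decrease to zero. For the version with logarithms, argue in the same way with $N=\lceil n(\log n)^D\rceil$ and $D$ large. □

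## 5. Examples and the Choice of Penalty

In the examples, $a_n$ is proportional to $n^{-\alpha}$ with $\alpha\ge0$. The case $\alpha=1$ corresponds to P0. The case $\alpha=0$ covers P1, and also both base measures listed after C3.

**5.1 Examples.**

*Example 1. Jumps, poles, zeros and heavy tails.* Suppose that, for some $\nu>0$, the Fourier transform of $F$ satisfies

$$|\hat F^{(l)}(\xi)|\le C_l|\xi|^{-l}(1+|\xi|)^{-(\nu+1)/2},\qquad\xi\ne0,\ l\ge0, \tag{17}$$

and that $|\hat F(\xi)|\ge\kappa\xi^{-(\nu+1)/2}$ for large positive $\xi$. We claim that $R_n=n^{-\gamma+o(1)}$, where

$$\gamma=\min\Big\{1,\ \frac{(1+\alpha)\nu}{\nu+2}\Big\}. \tag{18}$$

Parseval's identity and integration by parts give, for every $l$,

$$|\beta_{jk}|^2\le C_l\min(2^j,2^{-j\nu})(1+|k|)^{-l}.$$

Choose $J$ with $2^J\asymp n^{(1+\alpha)/(\nu+2)}$, and fix $\epsilon>0$. The terms of (2) with $|k|>n^\epsilon$ or $2^j<1/n$ contribute $O(1/n)$. Those with $j>J$ contribute $O(2^{-J\nu})$. Bounding each remaining term by $c_{jk}/n$ gives a total of $O(n^{-\gamma+3\epsilon}\log n)$. This proves the upper bound.

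For $j>J$ we have $|\beta_{jk}|^2\le Cc_{jk}/n$. Hence

$$R_n\ge\kappa\sum_{j>J}\sum_k|\beta_{jk}|^2\ge\kappa\int_{\xi>2^{J+4}}|\hat F|^2\ge\kappa2^{-J\nu}.$$

Together with $R_n\ge1/n$, this proves the claim.

Write $w=1/2+i$. The following densities all satisfy C1.

- For the gamma density with shape $\nu$, $\hat F$ is proportional to $(w+i\xi)^{-1-(\nu-1)w}$, so (18) applies.
- For the double exponential density, $\hat F$ is proportional to $(w^2+\xi^2)^{-1}$, so $\nu=3$.
- For $x^4\phi(x)/3$, $F$ is $|x|^{2+4i}$ times a Schwartz function that does not vanish at zero. Away from the origin, the transform of $|x|^{2+4i}$ is a nonzero multiple of $|\xi|^{-3-4i}$. Convolution with the transform of the Schwartz factor preserves this leading behavior, so $\nu=5$.
- For the Cauchy density, $\hat F$ is proportional to $|\xi|^i$ times the modified Bessel function of the second kind of order $i$, evaluated at $|\xi|$. Then (17) holds for every $\nu$, and the upper bound gives $R_n=n^{-1+o(1)}$.

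Table 1 records the conclusions of Theorem 4. An entry $\gamma<1$ means that $h_n^2=n^{-\gamma+o(1)}$ almost surely. An entry equal to 1 means that $h_n^2\le n^{-1+o(1)}$.

Table 1: Exponent of the squared Hellinger error

| True density | $\alpha=0$ (P1, Dirichlet mixtures) | $\alpha=1$ (P0) | $\alpha=2$ |
|---|---|---|---|
| Gamma, shape $1/2$ | $1/5$ | $2/5$ | $3/5$ |
| Exponential | $1/3$ | $2/3$ | $1$ |
| Double exponential | $3/5$ | $1$ | $1$ |
| $x^4\phi(x)/3$ | $5/7$ | $1$ | $1$ |
| Cauchy | $1$ | $1$ | $1$ |

*Example 2. Densities of finite smoothness.* Let $f_0$ be proportional to $\phi e^u$. Suppose that $u$ has compact support, is Hölder of order $s>0$, and belongs to no Sobolev space $H^{s'}$ with $s'>s$. Put

$$\gamma=\min\Big\{\frac{2s}{2s+1},\ \frac{2s(1+\alpha)}{2s+3}\Big\},\qquad2^J\asymp n^{\gamma/(2s)}.$$

Here $F$ is the sum of a Schwartz function and a compactly supported Hölder function. So, for every $l$, $|\beta_{jk}|^2$ is at most $C_l2^{-j(2s+1)}(1+|k|2^{-j})^{-l}$ for $j\ge0$, and at most $C_l2^j(1+|k|)^{-l}$ for $j<0$. Splitting the sum at level $J$ as before gives

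$$\kappa\sum_{j>J}\sum_k|\beta_{jk}|^2\le R_n\le n^{-\gamma+o(1)}.$$

If $R_n=O(n^{-\gamma'})$ with $\gamma'>\gamma$, then $F\in H^{s'}$ for some $s'>s$. Since $F$ is bounded and locally bounded away from zero, this would give $u\in H^{s'}$, a contradiction. Therefore $\limsup\log h_n^2/\log n=-\gamma$ almost surely.

For $\alpha=0$ this is the exponent in the univariate upper bound of Canale and De Blasi (2017). Thus P1 and the two Dirichlet mixtures miss the minimax exponent $2s/(2s+1)$ at every such density. The penalty P0 attains it exactly when $s\ge1/2$.

**5.2 The choice of penalty.** The smallest possible value of (2) is

$$R_n^0=\sum_{j,k}\min(|\beta_{jk}|^2,1/n),$$

which is the ideal risk of Donoho and Johnstone (1994) for the function $F$.

**Corollary.** *Let $a_n$ be as in Theorem 2. If $a_n\le n^{-2}(\log n)^d$ for some $d\ge0$, then at every bounded density satisfying C1 the PMLE almost surely has $h_n^2\le(\log n)^CR_n^0$ for large $n$. If $a_n$ is proportional to $n^{-\alpha}$ with $0\le\alpha<2$, this conclusion fails at the exponential density.*

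**Proof.** If $f_0$ is bounded, then $|\beta_{jk}|^2\le C2^{-j}$. A coefficient with $|\beta_{jk}|^2>1/n$ therefore has $2^j\le Cn$, and so $c_{jk}\le C(\log n)^d$. Thus $R_n\le C(\log n)^dR_n^0$, and Theorem 4 applies. At the exponential density, Example 1 gives $R_n^0=n^{-1+o(1)}$, whereas $h_n^2=n^{-(1+\alpha)/3+o(1)}$. □

The consistency condition of Chen, Tan and Zhang (2005) asks that the penalty be at least $4(\log n)^2\log(1/\sigma)$ when $\sigma$ is of order $1/n$ or smaller. The choice $a_n=n^{-2}(\log n)^4$ meets both that condition and the Corollary. Up to logarithms, the weakest power of $n$ allowed by their condition is also the strongest that matches the ideal risk at all bounded densities satisfying C1.

**5.3 Possible extensions.** The powers of $\log n$ have not been optimized, and at the endpoint $\gamma=1$ we prove only the upper bound. The results are univariate. With unrestricted covariance matrices, components can be elongated in any direction, and we do not know an analogue of (2).
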